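# WHAT GRADIENT HISTORY COSTS: SCORE REPULSION CAN UNDO THE METROPOLIS CORRECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Langevin samplers use an acceptance test to remove discretization bias. Spectrally calibrated score repulsion Monte Carlo (SC-SRMC) adds the running score average to this test and thereby improves sample means. We determine the cost of this improvement as the dimension $d$ grows. Our setting is a Gaussian target with a fixed finite set of precision eigenvalues, a stationary start, unpreconditioned steps of order $d^{-1/3}$, runs of length proportional to $d$, and regular bounded strength schedules. A scaling limit shows that the history restores an explicit fraction of the variance bias of unadjusted Langevin. At step $n$, with strength $\alpha$ and precision $Q$, the limiting fraction is at least $\alpha\operatorname{tr}Q/(2n+\alpha\operatorname{tr}Q)$. For any fixed calibration parameters, the law of the state becomes asymptotically singular to the target. We prove a lower bound on the bias needed for a given gain in mean accuracy, which is sharp up to a constant factor when $n/d$ is large. Testing the history term separately removes the leading bias and keeps the long run gain, at the same gradient cost. This split test is the largest acceptance function that satisfies detailed balance and a zero drift condition.

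## 1 INTRODUCTION

A Monte Carlo run is usually asked for variances as well as means. The Metropolis adjusted Langevin algorithm (MALA) rejects some proposals so that both are correct. Without rejections it becomes the unadjusted Langevin algorithm (ULA), which inflates Gaussian variances. We ask whether the acceptance test can steer the sample mean while still correcting this inflation.

Score Repellent Monte Carlo tilts the target by an average of past scores (Hu et al., 2026a). Its geometry aware extension weights the tilt by a matrix and identifies a residual asymptotic variance that repulsion cannot remove (Hu et al., 2026b). SC-SRMC places the tilt only in the MALA acceptance test (Anonymous, 2026). It scales its warmup by the largest score covariance eigenvalue, following a calculation with exact draws from each tilted Gaussian. All three analyses fix the dimension. The SC-SRMC experiments also show two effects that these analyses do not predict. Repulsion raises the acceptance rate, and stronger repulsion can worsen second moments.

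Scaling limits describe MALA in high dimension, both at stationarity (Roberts & Rosenthal, 1998) and during its transient phase (Christensen et al., 2005; Kuntz et al., 2018). We follow the transient analyses in tracking squared norms through differential equations. There the chain approaches the target from a poor start. Here it starts at the target, and its own history drives it away.

All limits below concern the Gaussian family and schedules of Section 2.2. We make three contributions.

1. We derive the limiting acceptance rate, mean error, and variance bias of SC-SRMC. The bias is governed by the trace of the score covariance. Spectral warmup and the radial cap, with fixed parameters, have no effect on the limit.
2. We prove that every gain in mean accuracy forces a variance bias, and we give schedules that attain this bound up to a constant factor over long runs.
3. We show that a factorized test escapes the bound, and we characterize it as the largest balanced test with zero variance drift.

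The factorized form comes from delayed acceptance (Christen & Fox, 2005; Banterle et al., 2019) and the factorized Metropolis filter (Michel et al., 2014). Our contribution concerns its behavior under feedback from the history.

## 2 Score history in the acceptance test

### 2.1 Joint and split rules

Let $\pi$ be a density on $\mathbb R^d$ with score $s=\nabla\log\pi$. The history and tilt are

$$\theta_n=\frac1n\sum_{k=1}^n s(X_k),\qquad u_n=\alpha_n\theta_n,\qquad \theta_0=0.$$

The candidate is $Y_n=X_n+\frac h2s(X_n)+\sqrt h\,\xi_n$, with independent standard Gaussian vectors $\xi_n$. Let $L^0_n$ be the usual MALA log acceptance ratio, and let $L^1_n=-u_n^{\mathsf T}\{s(Y_n)-s(X_n)\}$. We compare two acceptance probabilities:

$$\text{joint: }\ 1\wedge e^{L^0_n+L^1_n},\qquad\qquad \text{split: }\ (1\wedge e^{L^0_n})(1\wedge e^{L^1_n}).\tag{1}$$

Neither needs a gradient beyond those of MALA. For a fixed tilt $u$, both are reversible for $\pi_u\propto\pi e^{-u^{\mathsf T}s}$. The split rule accepts less often, so for fixed $u$ its asymptotic variance is never smaller (Tierney, 1998).

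SC-SRMC is the joint rule with

$$\alpha_n=\min\left\{\frac{n+1}{c\widehat\Lambda+(n+1)/\bar\alpha},\ \frac{\delta\sqrt d}{\widehat\Lambda^{1/2}\|\theta_n\|}\right\}.\tag{2}$$

Here $\bar\alpha,c,\delta>0$ are parameters, and $\widehat\Lambda>0$ estimates the largest score covariance eigenvalue. We treat $\widehat\Lambda$ as deterministic and bounded in $d$.

### 2.2 Targets and schedules

Let $\pi=\mathcal N(0,Q^{-1})$, so that $Q$ is also the score covariance. The matrix $Q$ has fixed eigenvalues $q_1,\dots,q_J>0$ with multiplicities $d_j=p_jd$, for fixed proportions $p_j>0$. A superscript $j$ denotes projection onto the $j$th eigenspace. Take $X_0\sim\pi$ and $h=\ell d^{-1/3}$ with fixed $\ell>0$. Define

$$\bar q=\frac{\operatorname{tr}Q}d,\qquad \sigma_j^2=\frac{\ell^3p_jq_j^3}{16},\qquad\sigma^2=\sum_j\sigma_j^2,\qquad a_0=2\Phi(-\sigma/2),$$

where $\Phi$ is the standard normal distribution function. The number $a_0$ is the limiting acceptance rate of MALA. The stationary variance of ULA in eigenspace $j$ is $1/q_j+h/4+\mathcal O(h^2)$, so we measure bias in units of $h/4$.

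Fix $T>0$ and consider steps $n\le N=\lfloor Td\rfloor$. Let $\mathcal F_n$ contain the randomness used to produce $X_0,\dots,X_n$. Put $\beta_n=d\alpha_n/n$ and $\beta_0=0$.

**Assumption 1 (Regular bounded schedule).** The strength $\alpha_n$ is $\mathcal F_n$ measurable, and $0\le\alpha_n\le\alpha_{\max}$ for a constant independent of $d$. There is a deterministic continuous profile $\beta$ on $(0,T]$ such that, for every $t_0>0$,
$$\max_{t_0d\le n\le N}|\beta_n-\beta(n/d)|\to0\quad\text{in probability}.$$
The profile is either identically zero or bounded away from zero.

## 3 Theory in high dimension

For $L\sim\mathcal N(m,V)$, define

$$A(m,V)=\mathbb E[1\wedge e^L],\qquad B(m,V)=\partial_m\log A(m,V),\qquad F(m,V)=\mathbb E[L(1\wedge e^L)].$$

With a fixed tilt at stationarity, the limiting log ratio has $m=-V/2$, which gives $F=0$. The same relation between mean and variance underlies the penalty method of Ceperley & Dewing (1999).

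Feedback breaks this relation. Each history update raises $u_n^{\mathsf T}s(X_n)$ by about $\gamma=\alpha_n\operatorname{tr}Q/n$, and accepted moves must remove that amount. This suggests the balance $F=\gamma$, which Theorem 1 confirms.

**Lemma 1 (Balance of the accepted log ratio).** For $\gamma\ge0$ and $V>0$, the equation $F(m,V)=\gamma$ has a unique root $m_*$. Let $A_*(\gamma,V)$ and $B_*(\gamma,V)$ be the values of $A$ and $B$ at this root. These functions are smooth, with $A_*(0,V)=2\Phi(-\sqrt V/2)$ and $B_*(0,V)=\frac12$. Moreover,

$$\gamma B_*\le1-2B_*,\qquad\text{or equivalently}\qquad 1-2B_*\ge\frac{\gamma}{2+\gamma}.\tag{3}$$

For $V=0$ and $\gamma>0$, set $A_*=1$ and $B_*=0$. Given $\beta>0$ and $z\in[0,\infty)^J$, let $w=\beta^2\sum_jp_jz_j$ and define

$$\begin{aligned}\text{joint: }&\ a=A_*(\beta\bar q,\sigma^2+w),&&b=B_*(\beta\bar q,\sigma^2+w),&&\rho=1-2b,\\ \text{split: }&\ a=a_0A_*(\beta\bar q/a_0,w),&&b=B_*(\beta\bar q/a_0,w),&&\rho=0.\end{aligned}\tag{4}$$

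For $\beta=0$, use the first line for both rules. Write $\bar X_n=\frac1n\sum_{k=1}^nX_k$.

**Theorem 1 (Scaling limit).** In the setting of Section 2.2, under Assumption 1 and for either rule, the system

$$\dot z_j=4q_j\left(\frac{q_j}{a}-\beta\,b\,z_j\right),\qquad j=1,\dots,J,\tag{5}$$

has exactly one solution on $(0,T]$ with $0\le z_j(t)=\mathcal O(t)$. It satisfies $z_j(t)\le C_0t$, where $C_0$ depends on neither $T$ nor the schedule. Let $a(t)$ and $\rho(t)$ be given by (4) along this solution. For every $t_0>0$, uniformly over $t=n/d\in[t_0,T]$,

$$\begin{aligned}\mathbb P(\text{accept }Y_n\mid\mathcal F_n)&=a(t)+o_P(1),\\ \frac{\|X_n^j\|^2}{d_j}&=\frac1{q_j}+\frac h4\{\rho(t)+o_P(1)\},\\ hn\,\frac{\|\bar X_n^j\|^2}{d_j}&=\frac{z_j(t)}{tq_j^4}+o_P(1).\end{aligned}\tag{6}$$

The average of $\|X_n^j\|^2/d_j$ over $1\le n\le N$ equals $1/q_j+\frac h4\{\bar\rho+o_P(1)\}$, where $\bar\rho=\frac1T\int_0^T\rho(t)\,\mathrm dt$.

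Thus $\rho(t)$ is the fraction of the ULA bias that has returned. It is the same in every eigenspace.

**Corollary 1 (SC-SRMC leaves the target).** In the setting of Section 2.2, fix any $\bar\alpha,c,\delta>0$. Under either rule, schedule (2) satisfies Assumption 1 with $\beta(t)=\bar\alpha/t$. Under the joint rule:

1. We have $\rho(t)\ge\bar\alpha\bar q/(2t+\bar\alpha\bar q)$. Both $\rho(t)$ and $a(t)$ tend to one as $t\downarrow0$.
2. Let $\mathcal S=\{x:|x^{\mathsf T}Qx-d|\le d^{3/5}\}$ and $n=\lfloor td\rfloor$ with $t>0$ fixed. Then $\pi(\mathcal S)\to1$ and $\pi_{u_n}(\mathcal S)\to1$ in probability, while $\mathbb P(X_n\in\mathcal S)\to0$.
3. The sample average of $f(x)=x^{\mathsf T}Qx/d$ over $N$ steps has mean squared error at least a positive constant times $d^{-2/3}$ for large $d$. This remains true after discarding any fixed fraction of the run.

A single exact draw estimates $\pi(f)$ with mean squared error $2/d$, and stationary MALA does at least as well. The loss in part 3 is therefore a factor of order at least $d^{1/3}$. Part 2 shows that the chain is also far from its current tilted target, so control of $\pi_u$ does not control the sampler.

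## 4 Mean accuracy and variance bias

MALA has $\beta=0$ and $z_j(t)=4q_j^2t/a_0$. By (6), the limiting factor by which a schedule reduces the squared error of $\bar X_n^j$ is

$$G_j(t)=\frac{4q_j^2t}{a_0z_j(t)}.$$

**Theorem 2 (Bias required for a gain).** In the setting of Theorem 1, the joint rule satisfies, for every profile and every $j$,

$$\bar\rho\ \ge\ \frac{\log G_j(T)}{C_\sigma+4Tq_j/\bar q},\tag{7}$$

where $C_\sigma$ depends only on $\sigma$. If $G_j(t)\ge G>0$ throughout $[T/2,T]$, then also

$$\int_{T/2}^T\rho(t)\,\mathrm dt\ \ge\ \frac{\bar q}{4q_j}\left(\frac{a_0G}2-1\right).\tag{8}$$

A gain at one chosen horizon costs a bias logarithmic in the gain. A maintained gain costs a bias linear in the gain. To show that both orders are attained, let $\chi=-2\,\partial_\gamma B_*(0,\sigma^2)$. Appendix A.1 gives a formula for this constant. At the classical tuning $a_0=0.574$, it is about $1.49$.

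**Proposition 1 (Sharpness over long runs).** The solutions of (5) have the following properties.

1. For $\beta(t)=\bar\alpha/t$ and either rule, $G_j(t)\to1+2\bar\alpha q_j$ as $t\to\infty$. For the joint rule, $t\rho(t)\to\chi\bar\alpha\bar q$.
2. Fix $j$, $G>1$ and $\epsilon>0$. For every sufficiently large $T$, some schedule satisfying Assumption 1 gives the joint rule
$$G_j(T)\ge G,\qquad\bar\rho\le(\chi+\epsilon)\frac{\bar q\log G}{2q_jT}.$$

By part 2, (7) is sharp up to the factor $2\chi$ as $T\to\infty$. By part 1, SC-SRMC has $\int_{T/2}^T\rho\to\chi\bar\alpha\bar q\log2$. It therefore attains the order of (8) for large gains, and a different schedule in this class can save only a constant factor at a maintained gain.

The limit $1+2\bar\alpha q_j$ agrees with the gain that Anonymous (2026) obtains from exact tilted draws. That model predicts the long run benefit correctly, but it has no acceptance test and so misses the bias.

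## 5 Splitting the acceptance test

Consider accepting with probability $g(L^0,L^1)$, for a continuous function $g:\mathbb R^2\to[0,1]$. Call $g$ *balanced* if $g(l,m)=e^{l+m}g(-l,-m)$ for all $l,m$. This identity gives detailed balance for every fixed tilt. Call $g$ *neutral* if

$$\mathbb E[L\,g(L,m)]=0\quad\text{for }L\sim\mathcal N(-V/2,V),\ \text{all }V>0\text{ and all }m\in\mathbb R.\tag{9}$$

For a Gaussian target, $L^0=\frac h8(\|QX\|^2-\|QY\|^2)$. Neutrality thus says that, at the correct variance, an independent history term creates no limiting drift in $\|QX\|^2$.

**Theorem 3 (Accuracy and maximality of the split rule).**

1. In the setting of Theorem 1, use the split rule. For all $t_0,\eta>0$, with probability tending to one,
$$\max_j\ \max_{t_0d\le n\le N}\left|\frac{\|X_n^j\|^2}{d_j}-\frac1{q_j}\right|\le d^{-1/2+\eta}.$$
2. The function $(1\wedge e^l)(1\wedge e^m)$ is balanced and neutral, and it is pointwise largest among such functions. No nonzero function of $l+m$ alone is both balanced and neutral.

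Part 1 matches the accuracy of an exact draw up to $d^\eta$, whereas the joint rule has error of order $d^{-1/3}$. By Proposition 1, both rules have the same long run gain for the mean. Part 2 shows that replacing the Metropolis function by another function of the tilted ratio, such as Barker's, cannot restore neutrality.

## 6 Comparison with reported experiments

On four Gaussians with $d=60$, Anonymous (2026, Table 10) reports acceptance rates from 0.552 to 0.573 for MALA and from 0.602 to 0.613 for SC-SRMC. On the isotropic target, the relative second moment error grows from 5.7% to 7.4% between configurations with $\bar\alpha=8$ and $\bar\alpha=16$ (Appendix G.4 there).

For that target and $\bar\alpha=16$, the quantity $\gamma=\bar\alpha\operatorname{tr}Q/n$ falls from 0.64 to 0.16 over the retained steps. As an illustration, take $a_0=0.574$ and a constant profile with $\gamma=0.39$. The rest point of (5) then has $a\approx0.605$ and $\rho\approx0.36$. This agreement is only suggestive, since those experiments use moderate dimension, displaced starts, and an estimated diagonal metric. We ran no simulations.

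## 7 Conclusion

On the Gaussian family studied here, score history inside a single Metropolis test improves means by giving back part of the Metropolis correction. No regular bounded schedule avoids this exchange, and splitting the test removes it at leading order. These results are compatible with consistency at fixed dimension, where the limits are taken in the other order. They do not cover non-Gaussian targets, strengths that diverge with $d$, or proposals that use the tilted score.

## A Proof of the scaling limit

The variance and the alignment of the state with its history relax in about $1/h$ steps. The size of the history changes over about $d$ steps. We prove that the fast variables have a unique stable equilibrium, control the initial phase where $\beta_n$ is large, and then average.

Throughout, $d$ is large, and $C$ and $c_1$ denote positive constants independent of $d$. We write $U\prec U'$ if, for every $\eta>0$, with probability tending to one, $|U|\le d^\eta U'$ holds simultaneously for all indices in the stated range.

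### A.1 Proof of Lemma 1 and further regularity

Let $\phi$ be the standard normal density, and let
$$R(x)=\frac{\Phi(-x)}{\phi(x)}=\int_0^\infty e^{-xt-t^2/2}\,\mathrm dt$$
be the Mills ratio. Then $R'=xR-1<0$ and $R''=R+xR'>0$. Put $x=-m/\sqrt V$ and $y=\sqrt V-x$. Direct integration and Gaussian integration by parts give

$$\begin{gathered}A=\phi(x)\{R(x)+R(y)\},\qquad B=\frac{R(y)}{R(x)+R(y)},\\ F=A\,(m+VB)=(x+y)\,\phi(x)\{R'(y)-R'(x)\}.\end{gathered}\tag{10}$$

As functions of $m$, $A$ is strictly increasing and $B\in(0,1)$ is strictly decreasing. The function $\mu(m)=m+VB(m,V)$ is the mean of the density proportional to $(1\wedge e^l)e^{-l^2/(2V)+ml/V}$. Its derivative is a variance divided by $V$, so

$$\mu'>0,\qquad 0<-V\partial_mB<1.\tag{11}$$

Also $\mu(-V/2)=0$, and $\mu(m)\to\infty$ as $m\to\infty$. Hence $F=A\mu$ is negative for $m<-V/2$, and it increases from zero to infinity with positive derivative for $m\ge-V/2$. This gives the root, its smoothness, and the values at $\gamma=0$.

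For $\gamma>0$, the root has $|x|<y$. Let $K=-R''/R'$. This is the mean of the density on $(0,\infty)$ proportional to $te^{-xt-t^2/2}$, so $K$ is decreasing. By (10) and Cauchy's mean value theorem,

$$\frac{\gamma B_*}{1-2B_*}=(x+y)R(y)\,\phi(x)\,\frac{R'(y)-R'(x)}{R(x)-R(y)}\le(x+y)R(y)\,\phi(x)K(x).\tag{12}$$

We use $yR(y)<1$, $K(0)=R(0)$ and $\phi(0)R(0)=\frac12$.

If $x\ge0$, then $(x+y)R(y)\le2$ and $\phi(x)K(x)\le\frac12$.

If $x<0$, then $(x+y)R(y)\le1$. The function $-R'/R$ is also a decreasing mean, so $K(x)=|x|-R(x)/R'(x)\le|x|+R(0)$. Thus $\phi(x)K(x)\le\phi(1)+\frac12<1$.

In both cases (12) is at most one, which proves (3). ∎

Letting $\gamma\downarrow0$ in the equality in (12) gives $\chi=1/\{a_0\sigma K(\sigma/2)\}$.

We also need the following fact. On any region $\{\gamma\ge c_1,\ 0\le V\le C\gamma\}$,

$$\frac1{A_*}+\gamma B_*+\gamma^2|\partial_VA_*|+\gamma^2|\partial_VB_*|\ \text{ is bounded},\qquad A_*\to1\ \text{ as }\gamma\to\infty.\tag{13}$$

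Indeed, $1-A$ is the Gaussian convolution of $(1-e^l)_+$, a bounded function supported on $l\le0$. For $m>0$ it extends smoothly by zero to $V=0$. For large $\gamma$, $m\in[\gamma/2,2\gamma]$ and $V\le C\gamma$, it and each fixed derivative are exponentially small in $\gamma$. The same then holds for $B$ and $F-m$. The root therefore lies in this interval and has bounded derivative in $V$, which gives (13) for large $\gamma$. On the remaining compact region, apply the implicit function theorem. This is valid also at $V=0$, where $m_*=\gamma$ and $\partial_mF=1$.

### A.2 Stability of the fast variables

The next proof uses monotonicity in the manner of Zames & Falb (1968).

**Lemma 2 (Bounded solutions are constant).** Take finitely many weights $\nu_i,\gamma_i\ge0$, with $V=\sum_i\nu_i>0$ and $\gamma=\sum_i\gamma_i$, and rates $k_i,k_i'>0$. Every bounded solution on $(-\infty,0]$ of

$$\dot x_i=k_i\{B(m,V)-x_i\},\qquad \dot y_i=k_i'\left\{\frac1{A(m,V)}-y_i\right\},\qquad m=\sum_i\gamma_iy_i-\sum_i\nu_ix_i,$$

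has $x_i\equiv B_*(\gamma,V)$, $y_i\equiv1/A_*(\gamma,V)$ and $m\equiv m_*$.

*Proof.* By boundedness, $x_i$ and $y_i$ are exponentially weighted averages of the past values of $B$ and $1/A$. In particular, $x_i$ stays in a compact subinterval of the range of $B(\cdot,V)$. On this range define $\psi$ by $\psi(B(m,V))=1/A(m,V)$. Both $B$ and $1/A$ are strictly decreasing, so $\psi$ is strictly increasing. Put $y_*=1/A_*$ and

$$\mathcal V=\sum_i\frac{\nu_i}{k_i}\int_{B_*}^{x_i}\{\psi(x)-y_*\}\,\mathrm dx+\sum_i\frac{\gamma_i}{2k_i'}(y_i-y_*)^2\ \ge0.$$

Using $\psi(B)=1/A$ and $\gamma y_*=\mu(m_*)$, differentiation gives

$$\dot{\mathcal V}=\left(\frac1A-y_*\right)\{\mu(m)-\mu(m_*)\}-\sum_i\nu_i\{\psi(B)-\psi(x_i)\}(B-x_i)-\sum_i\gamma_i(y_i-y_*)^2.$$

All three terms are nonpositive, the first by (11). They vanish together only where $\mathcal V=0$.

Since $\mathcal V$ is bounded and nonincreasing, $\dot{\mathcal V}\to0$ along a sequence of times tending to $-\infty$. By compactness, $\mathcal V\to0$ along that sequence, and hence $\mathcal V\equiv0$. It follows that $m\equiv\gamma y_*-VB_*=m_*$. The averaging representation then determines every coordinate, including those of zero weight. ∎

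### A.3 Exact recursions

Let $H_n=\sum_{k=1}^nX_k$, and let $I_n$ indicate acceptance of $Y_n$. We suppress the time index where possible. Define $\kappa_j,r_j,v_j,z_j$ by

$$\kappa_j=\frac{q_j\|X^j\|^2}{d_j}=1+\frac{hq_j}4r_j,\qquad v_j=\frac{hq_j^3}{2d_j}\langle H^j,X^j\rangle,\qquad z_j=\frac{hq_j^4}{d\,d_j}\|H^j\|^2,$$

and put $\bar v=\sum_jp_jv_j$. The log ratios are $L^0=\sum_jD_j$ and $L^1=\beta_n\sum_jp_jE_j$, where

$$D_j=\frac{hq_j^2}8\left(\|X^j\|^2-\|Y^j\|^2\right),\qquad E_j=-\frac{q_j^2}{d_j}\langle H^j,Y^j-X^j\rangle.$$

Given $\mathcal F_n$, different eigenspaces are independent, and $E_j\sim\mathcal N(v_j,z_j/p_j)$. Let $Z_j=-\langle X^j,\xi\rangle/\|X^j\|$, a standard Gaussian. Expanding $Y^j=(1-hq_j/2)X^j+\sqrt h\,\xi^j$ gives

$$D_j=\frac{\sigma_j^2}2\Big(r_j-1-\frac{hq_jr_j}4\Big)+\sigma_j\Big(1-\frac{hq_j}2\Big)\sqrt{\kappa_j}\,Z_j-\frac{h^2q_j^2}8\left(\|\xi^j\|^2-d_j\right).$$

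Consequently,

$$\begin{gathered}D_j=\frac{\sigma_j^2}2(r_j-1)+\sigma_jZ_j+e_j,\\ |e_j|\le Ch(1+|r_j|)(1+|Z_j|)+Ch^2\left|\|\xi^j\|^2-d_j\right|.\end{gathered}\tag{14}$$

Write $\Delta$ for the increment from $n$ to $n+1$. From $H_{n+1}=H_n+X_{n+1}$ we obtain

$$\begin{gathered}\Delta r_j=-\frac{2hq_j}{\sigma_j^2}I_nD_j,\qquad \Delta v_j=\frac{hq_j}2\left(q_j\kappa_{j,n+1}-I_nE_j\right),\\ \Delta z_j=\frac1d\left(4q_jv_{j,n+1}-hq_j^3\kappa_{j,n+1}\right).\end{gathered}\tag{15}$$

Decompose $v_j=v_j^+-v_j^-$, where both parts start at zero and

$$\Delta v_j^+=\frac{hq_j}2\left(q_j\kappa_{j,n+1}-I_nv_j^+\right),\qquad \Delta v_j^-=\frac{hq_j}2I_n\left(E_j-v_j-v_j^-\right).\tag{16}$$

Then $v_j^+\ge0$, while $v_j^-$ may have either sign.

### A.4 Bounds for arbitrary schedules

**Lemma 3 (Rough bounds).** For either rule and any adapted $\alpha_n\ge0$, we have $v_j^+,v_j^-,z_j\prec1$ for $n\le N$. With probability tending to one, $|r_j|\le C\sqrt{\log d}$ for all $n\le N$.

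*Proof.* Let $\omega=10\sqrt{\log d}$. Gaussian and chi-squared tail bounds show that, with probability tending to one, $|r_{j,0}|\le1$ and at every step

$$|Z_j|\le\omega,\qquad|E_j-v_j|\le\omega\sqrt{z_j/p_j},\qquad\left|\|\xi^j\|^2-d_j\right|\le\omega\sqrt d.\tag{17}$$

By (14) and (15), each new value of $r_j$ is a convex combination of $r_j$ and $1-2Z_j/\sigma_j-2e_j/\sigma_j^2$. The latter has magnitude at most $C\omega(1+h|r_j|)$. Induction gives $|r_j|\le C\omega$, so $\kappa_j=1+\mathcal O(h\omega)$. In the same way, (16) gives

$$|v_{j,n}^-|\le C\omega\max_{k\le n}\sqrt{z_{j,k}}.\tag{18}$$

Call a state favorable if it satisfies this bound on every $r_j$ and has $\bar v\ge0$. From such a state, $L^1\ge0$ with probability at least $\frac12$, and $L^0\ge-C\omega$ with probability at least $\frac34$. Either rule then accepts with probability at least $e^{-C\omega}/4=d^{-o(1)}$. Fix $\eta>0$ and put $k_d=\lceil d^{\eta/2}\rceil$. By a union bound, with probability tending to one there are no $k_d$ consecutive rejections from favorable states.

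On these events we prove $v_j^+\le2d^\eta$ by induction. Suppose it holds for all $j$ through time $n$, and let $z^*=\max_{j,\,k\le n}z_{j,k}$. Equations (15) and (18) give $z^*\le C(d^\eta+\omega\sqrt{z^*})$. Hence $z^*\le Cd^\eta$ and $|v_j^-|\le C\omega d^{\eta/2}$ through time $n$. Every state so far with some $v_j^+\ge d^\eta$ is therefore favorable.

During an excursion of $v_j^+$ above $d^\eta$, each block of $k_d$ steps thus contains an acceptance. By (16), this acceptance subtracts at least $hq_jd^\eta/2$, while the whole block adds at most $Chk_d$. Complete blocks have negative net change, so $v_{j,n+1}^+\le d^\eta+Chk_d\le2d^\eta$. This closes the induction, and $\eta$ was arbitrary. ∎

### A.5 Drifts and noise

From now on, Assumption 1 holds. Put

$$m^0=\frac12\sum_j\sigma_j^2(r_j-1),\qquad m^1=\beta_n\bar v,\qquad w_n=\beta_n^2\sum_jp_jz_j.$$

For the joint rule, let
$$a_n=A(m^0+m^1,\sigma^2+w_n),\qquad b^0=b^1=B(m^0+m^1,\sigma^2+w_n).$$
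For the split rule, let
$$a_n=A(m^0,\sigma^2)A(m^1,w_n),\qquad b^0=B(m^0,\sigma^2),\qquad b^1=B(m^1,w_n),$$
with $b^1=0$ if $w_n=0$.

Let $n_0=\lceil d^{9/10}\rceil$. We claim that, for $n\ge n_0$,

$$\begin{aligned}I_n&=a_n+\varepsilon_n,\\ \Delta r_j&=hq_ja_n\,(1-2b^0-r_j)+h\varepsilon_n,\\ \Delta v_j^+&=\tfrac12hq_ja_n\,(q_j/a_n-v_j^+)+h\varepsilon_n,\\ \Delta v_j^-&=\tfrac12hq_ja_n\,(\beta_nz_jb^1-v_j^-)+h\varepsilon_n.\end{aligned}\tag{19}$$

The error sequence differs between lines, and each satisfies

$$h\sum_{k=n}^{n'-1}\varepsilon_k\prec d^{-1/6}\{1+h(n'-n)\},\qquad n_0\le n<n'\le N.\tag{20}$$

To prove this, condition on $\mathcal F_n$. By Lemma 3, the covariance of $E_j$ and $Z_j$ satisfies
$$\zeta_j=\frac{2v_j}{q_j\sqrt h\,\|X^j\|}\prec h.$$
Take fresh standard Gaussians $Z_j'$, and set $E_j^\circ=E_j+\zeta_j(Z_j'-Z_j)$ and $D_j^\circ=D_j-e_j$. These $2J$ variables are independent Gaussians, and $E_j^\circ$ has the law of $E_j$.

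Since $\beta_n\le\alpha_{\max}d^{1/10}$, (14) shows that this replacement changes each of $D_j,E_j,L^0,L^1$ by $\prec d^{-1/6}$ in conditional $L^2$. Both functions in (1) are 1-Lipschitz in each argument. Cauchy–Schwarz and Gaussian integration by parts therefore give, with errors $\prec d^{-1/6}$,

$$\begin{gathered}\mathbb E[I_n\mid\mathcal F_n]\approx a_n,\qquad \mathbb E[I_nD_j\mid\mathcal F_n]\approx\frac{\sigma_j^2}2a_n(r_j-1+2b^0),\\ \mathbb E[I_n(E_j-v_j)\mid\mathcal F_n]\approx a_n\beta_nz_jb^1.\end{gathered}\tag{21}$$

Substituting into (15) and (16) yields (19). Each $\varepsilon_n$ is a martingale difference plus a term $\prec d^{-1/6}$.

Stop the process when one of $|r_j|,|v_j^\pm|,z_j$ exceeds $d^\eta$. Before stopping, the martingale differences have $L^p$ norms $\mathcal O(d^\eta)$ for every fixed $p$. Burkholder's inequality bounds the $L^p$ norm of their sum over $[n,n')$ by $\mathcal O(d^\eta\sqrt{n'-n})$. Markov's inequality with large $p$, a union bound over pairs, and Lemma 3 show that these sums are $\prec\sqrt{n'-n}$. Since $h\sqrt k\le\sqrt h\,(1+hk)$, (20) follows.

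### A.6 Bounds independent of dimension

Fix $\eta\in(0,1/100]$ and work on the event where Lemma 3, (20) and (21) hold with factor $d^\eta$. Let $n_1=\lceil d^{3\eta}/h\rceil$. Summing the first recursion in (16) over any $n_1$ consecutive steps gives $h\sum_kI_k\ge c_1d^{2\eta}$. After time $n_0$, (20) gives the same bound for $h\sum_ka_k$, with a smaller $c_1$.

Each of the last three lines of (19) has the form $\Delta y_n=k\,ha_n(f_n-y_n)+h\varepsilon_n$ for a constant $k>0$. Iterate it over $n_1$ steps. The initial value is multiplied by at most $\exp(-c_1d^{2\eta})$. The errors are multiplied by a monotone sequence in $[0,1]$, so summation by parts and (20) apply. For $n\ge2n_0$ we obtain

$$y_n=\sum_{i=n-n_1}^{n-1}W_if_i+\mathcal O(d^{-1/6+4\eta}),\qquad W_i\ge0,\quad\sum_iW_i\le1.\tag{22}$$

In particular, $|r_j|\le2$ and $v_j^-\ge-1$ for $n\ge2n_0$.

We have $A(m,V)\ge\frac12(1\wedge e^m)$. Hence $a_n\ge\underline a:=\frac14e^{-3\sigma^2/2}$ whenever $\bar v_n\ge0$ and $n\ge2n_0$. Whatever the sign of $\bar v_n$, it follows that

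$$\bar v_n\le\frac{a_n}{\underline a}\Big(1+\sum_jp_jv_{j,n}^+\Big).$$

Summing the third line of (19) gives $\frac1d\sum_{k=2n_0}^na_kv_{j,k}^+\le q_jn/d+o(1)$. The steps before $2n_0$ contribute $o(1)$ to $\frac1d\sum_k\bar v_k$, by Lemma 3. Thus (15) gives, uniformly over $n\le N$,

$$\sum_j\frac{p_jz_{j,n}}{q_j}\le\frac4d\sum_{k=1}^n\bar v_k\le\frac{4(1+\bar q)}{\underline a}\,\frac nd+o(1).\tag{23}$$

Now fix $t_0>0$. For $n\ge t_0d/4$, both $\beta_n$ and $z_j$ are bounded. By (22), $v_j^-$ is bounded for $n\ge t_0d/2$. There $m^1$ is bounded below, so $a_n$ is bounded away from zero. Another use of (22) bounds $v_j^+$ for $n\ge t_0d$. In summary,

$$|r_j|,\ |v_j^\pm|,\ z_j,\ \beta_n,\ 1/a_n\ \le C(t_0)\qquad\text{for }t_0d\le n\le N.\tag{24}$$

### A.7 Proof of Theorem 1

*Uniqueness.* The case $\beta\equiv0$ is immediate. Otherwise, consider a cone $0\le z_j\le Ct$. Since $t\beta(t)\le\alpha_{\max}$, the products $\beta z_j$ are bounded and $w=\mathcal O(\beta)$. The profile is bounded below, so (13) applies to both lines of (4). As $\partial w/\partial z_j=\beta^2p_j$, the right side of (5) has bounded derivative in $z$ on this cone, uniformly over $t\in(0,T]$. Gronwall's inequality gives uniqueness.

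*Compactness.* Take $\eta=1/100$ in Section A.6. By a diagonal argument, there are events of probability tending to one on which the bounds of that section and the convergence in Assumption 1 hold with deterministic errors. It suffices to prove convergence along an arbitrary sequence of trajectories chosen from these events.

By (15), (23) and (24), every subsequence has a further subsequence along which $z_{j,\lfloor td\rfloor}$ converges uniformly on $[0,T]$. The limit is continuous and satisfies $0\le z_j(t)\le C_0t$, with $C_0$ determined by (23).

*Fast variables.* Take any integers $n_d\le N$ with $n_d/d\to t>0$. Consider the paths
$$\tau\mapsto(r_j,v_j^+,v_j^-)_{n_d+\lfloor\tau/h\rfloor},\qquad\tau\le0.$$
On bounded intervals of $\tau$, the values $z_{j,n}$ and $\beta_n$ converge to the constants $z_j(t)$ and $\beta(t)$, and the accumulated errors in (19) vanish. The drifts are continuous in all variables. At $w_n=0$ this follows from $(\beta_nz_j)^2\le w_nz_j/p_j$.

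By the Arzelà–Ascoli theorem and (24), a subsequence converges locally uniformly to a bounded solution on $(-\infty,0]$ of the differential equations given by these drifts. The acceptance factor stays between two positive constants, so a change of time removes it:

$$\dot r_j=q_j(1-2b^0-r_j),\qquad\dot v_j^+=\frac{q_j}2\Big(\frac{q_j}a-v_j^+\Big),\qquad\dot v_j^-=\frac{q_j}2\left(\beta z_jb^1-v_j^-\right).$$

If $\beta z_j=0$, boundedness forces $v_j^-\equiv0$, and we omit that coordinate.

For the joint rule, apply Lemma 2 with the following coordinates and weights.

| Type | Coordinate | Weight |
|---|---|---|
| $x$ | $(1-r_j)/2$ | $\sigma_j^2$ |
| $x$ | $v_j^-/(\beta z_j)$ | $\beta^2p_jz_j$ |
| $y$ | $v_j^+/q_j$ | $\beta p_jq_j$ |

Then $m=m^0+m^1$, $V=\sigma^2+w$ and $\gamma=\beta\bar q$.

For the split rule, the first row forms a closed system with $V=\sigma^2$ and $\gamma=0$. Lemma 2 gives $r_j\equiv0$, so $A(m^0,\sigma^2)\equiv a_0$. If $w>0$, apply the lemma again to the second row together with $y_j=a_0v_j^+/q_j$, of weight $\beta p_jq_j/a_0$. If $w=0$, then $v_j^-\equiv0$ and $m^1\ge0$. Hence $a\equiv a_0$ and $v_j^+\equiv q_j/a_0$.

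In all cases, with $a,b,\rho$ as in (4),

$$a_{n_d}\to a,\qquad r_{j,n_d}\to\rho,\qquad v_{j,n_d}\to\frac{q_j}a-\beta bz_j.$$

The sequence $n_d$ was arbitrary and the limits are continuous in $t$. The convergence is therefore uniform on $[t_0,T]$.

*Conclusion.* Summing the last recursion in (15) shows that $z$ solves (5). This proves existence, and uniqueness gives convergence of the full sequence. The formulas in (6) follow from (21) and the definitions of $r_j$ and $z_j$. For the time average, use $|r_j|\le C\sqrt{\log d}$ before $2n_0$ and $|r_j|\le2$ afterward, and let $t_0\downarrow0$. ∎

## B Bias bounds and sharpness

### B.1 Proof of Corollary 1

Schedule (2) satisfies $0\le\alpha_n\le\bar\alpha$. For $n\ge t_0d$, Lemma 3 gives

$$\|\theta_n\|^2=\frac{d^2}{hn^2}\sum_j\frac{p_jz_j}{q_j^2}\prec d^{1/3}.\tag{25}$$

With probability tending to one, the first term therefore attains the minimum in (2) throughout this range. That term tends uniformly to $\bar\alpha$, so $\beta(t)=\bar\alpha/t$.

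The bound in part 1 is (3), and it implies $\rho\to1$ as $t\downarrow0$. In that limit $\gamma\to\infty$ and $\sigma^2+w=\mathcal O(\gamma)$, so (13) gives $a\to1$.

For part 2, note that $\pi_u=\mathcal N(u,Q^{-1})$. By (25), the quantity $x^{\mathsf T}Qx-d$ is of order $\sqrt d$ in probability under both $\pi$ and $\pi_{u_n}$. By (6),
$$X_n^{\mathsf T}QX_n-d=\tfrac14\ell\bar q\,d^{2/3}\{\rho(t)+o_P(1)\},$$
and $\rho(t)>0$.

For part 3, Theorem 1 shows that $d^{1/3}$ times the estimation error converges in probability to $\ell\bar q/4$ times the average of $\rho$ over the retained interval. This limit is positive, and Fatou's lemma gives the claim. ∎

### B.2 Proof of Theorem 2

We first show that

$$a\le a_0(1+C_\sigma\rho).\tag{26}$$

Take $C_\sigma\ge2/a_0$. Since $\rho\ge0$, only the case $a>a_0$ and $\rho<\frac12$ needs an argument. Then $b>\frac14$, and (3) gives $\gamma\le4\rho\le2$. Also $ab=\mathbb E[e^L;L<0]\le V^{-1/2}$, because $V^{-1/2}$ bounds the density of $L$. Hence $\sigma^2\le V\le16/a_0^2$. On this compact rectangle of values $(\gamma,V)$, the function $A_*$ is smooth. Therefore $a\le A_*(0,V)+C\gamma\le a_0+4C\rho$, with $C$ depending only on $\sigma$. This proves (26).

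By (3), $\beta b\le\rho/\bar q$. Equation (5) then gives

$$\dot z_j\ge\frac{4q_j^2}a-\frac{4q_j}{\bar q}\rho\,z_j.\tag{27}$$

An integrating factor, (26), and Jensen's inequality yield

$$z_j(T)\ge e^{-4q_jT\bar\rho/\bar q}\int_0^T\frac{4q_j^2\,\mathrm dt}{a_0(1+C_\sigma\rho)}\ge\frac{4q_j^2T}{a_0}\cdot\frac{e^{-4q_jT\bar\rho/\bar q}}{1+C_\sigma\bar\rho}.$$

Taking logarithms proves (7).

For (8), the hypothesis gives $z_j\le z_{\max}:=4q_j^2T/(a_0G)$ on $[T/2,T]$. Integrate (27) over this interval and use $a\le1$:

$$z_{\max}\ge2q_j^2T-\frac{4q_j}{\bar q}z_{\max}\int_{T/2}^T\rho\,\mathrm dt.$$

Rearranging proves (8). ∎

### B.3 Proof of Proposition 1

Let $\beta=\bar\alpha/t$ and $t\to\infty$. Since $z_j\le C_0t$, we have $w=\mathcal O(1/t)$. For the joint rule, Lemma 1 gives $a\to a_0$, $b\to\frac12$ and $\rho/(\beta\bar q)\to\chi$.

For the split rule, $\dot z_j\ge4q_j^2-4q_j\bar\alpha z_j/t$ implies $z_j\ge4q_j^2t/(1+4q_j\bar\alpha)$. Thus $w$ is of exact order $1/t$. Since $m_*\ge-w/2$, we have $A_*\to1$. The root equation then gives $m_*=\mathcal O(1/t)$. Hence $x,y\to0$ in (10), and again $a\to a_0$ and $b\to\frac12$.

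For either rule, (5) now reads
$$\dot z_j+\frac{2\bar\alpha q_j}{t}z_j=\frac{4q_j^2}{a_0}+o(1).$$
Multiplying by $t^{2\bar\alpha q_j}$ and integrating proves part 1.

For part 2, let $\varphi$ be continuous and positive on $[0,1]$, and take $\beta(t)=\varphi(t/T)/T$. The schedule $\alpha_n=(n/d)\beta(n/d)$ satisfies Assumption 1. Since $C_0$ is independent of the schedule, both $\beta$ and $w$ are $\mathcal O(1/T)$, uniformly on $(0,T]$. Solving (5) with the resulting coefficients gives, as $T\to\infty$,

$$\frac1{G_j(T)}\to\int_0^1\exp\Big\{-2q_j\int_x^1\varphi\Big\}\,\mathrm dx,\qquad T\bar\rho\to\chi\bar q\int_0^1\varphi.$$

Choose $\int_0^1\varphi$ slightly larger than $\log G/(2q_j)$, and concentrate this mass near one so that the first limit is below $1/G$. ∎

### B.4 Proof of Theorem 3

For the split rule, $b^0=B\big(-\frac{\sigma^2}2+\frac12\sum_j\sigma_j^2r_j,\ \sigma^2\big)$. By (11) and compactness, there is $\vartheta<1$ such that
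$$|1-2b^0|\le\vartheta\max_j|r_j|\qquad\text{whenever }\max_j|r_j|\le2.$$
Let $M_i$ be the largest value of $|r_{j,n}|$ over all $j$ and $2n_0+in_1\le n\le N$. Then $M_0\le2$, and (22) gives

$$M_{i+1}\le\vartheta M_i+\mathcal O(d^{-1/6+4\eta}).$$

After $\mathcal O(\log d)$ iterations, which use $o(d)$ steps, $M_i=\mathcal O(d^{-1/6+4\eta})$. The error in part 1 equals $h|r_j|/4$, and $\eta$ can be arbitrarily small. This proves part 1.

The split function is balanced because $1\wedge e^l=e^l(1\wedge e^{-l})$. It is neutral because $F(-V/2,V)=0$.

Conversely, let $g$ be balanced and neutral. Equation (9) says that

$$\int_0^\infty l\left\{e^{-l/2}g(l,m)-e^{l/2}g(-l,m)\right\}e^{-l^2/(2V)}\,\mathrm dl=0\qquad\text{for all }V>0.$$

Uniqueness of the Laplace transform in the variable $l^2$, together with continuity, gives $g(l,m)=e^lg(-l,m)$. Combining this with balance gives $g(l,m)=e^mg(l,-m)$. Therefore

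$$g(l,m)=(1\wedge e^l)(1\wedge e^m)\,g(|l|,|m|)\le(1\wedge e^l)(1\wedge e^m).$$

Finally, if $g(l,m)=g_0(l+m)$, then $g_0(l)=g(l+k,-k)\le e^{-k}$ for every $k>0$. Hence $g_0=0$. ∎
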